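\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\CH}{\mathbb{C}(\mathcal{H})}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[VC Dimension and Number of Maximal Models]{The Sharp Trade-off Between VC Dimension and the Number of Maximal Models in Learning via Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The deviation bounds of Marcondes and Peixoto for model selection involve two quantities that the modeler controls: the largest VC dimension of a candidate model and the number $\fm$ of maximal models. We determine how small they can be simultaneously. If the hypothesis space has VC dimension $n$, then two models can lower the dimension to $\lfloor n/2\rfloor$ and no further. We show that five models can lower it to $n/2-c\sqrt n$. More generally, the optimum is $n/2-\Theta(\sqrt{n\ln\fm})$ for all $5\le\fm\le2^n$, and the constant given by Sauer's lemma is asymptotically exact when $\fm\to\infty$, however slowly, with $\ln\fm=o(n)$. Equivalently, the largest VC dimension of a union of $\fm\ge5$ classes of VC dimension $d$ is $2d+\Theta(\sqrt{d\ln\fm}+\ln\fm)$. A covering code needs $\Omega(n)$ Hamming balls to match our five models. The main tool is a lemma that merges many models into two, so that a construction with an unbounded number of scales uses a bounded number of models.
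\end{abstract}

\maketitle

\section{Introduction}

A learner who performs model selection covers a hypothesis space $\cH$ by candidate models, picks one of them from data, and learns inside it. The hope is that the chosen model is simpler than $\cH$. This can be guaranteed in advance by making every candidate simple, but then more candidates are needed to cover $\cH$, and choosing among them becomes harder.

Marcondes and Peixoto \cite{MP} quantify both effects. Their bounds increase with the largest VC dimension of a candidate and with the number of maximal candidates. They observe that these two quantities compete, and that they are the only free quantities in their main bound that are known before sampling \cite[Sections 4.1 and 10]{MP}. Which pairs of values can occur is left open. The answer determines how far the bounds can be improved by choosing the family of candidates without knowledge of the distribution.

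In this paper, we find the order of this trade-off for any number of maximal models from five on. The lower bound is the classical counting argument. Our contribution is to construct families that attain it.

\section{Background}

We consider classifiers with values in $\{-1,1\}$ under the 0-1 loss. A family of candidate models is a finite collection $\CH$ of subsets of $\cH$ whose union is $\cH$. Let $d=d_{VC}(\CH)$ be the largest VC dimension of its members, and let $\fm$ be the number of members that are maximal under inclusion. Write
\[
B_{N,\epsilon}(d)=8\,(eN/d)^d\,e^{-N\epsilon^2/32}.
\]
Suppose $\hat\cM$ is selected by $k$-fold cross-validation, with training and validation sizes $N_t$ and $N_v$. By \cite[Theorem 4.3]{MP}, the probability that $\hat\cM$ contains no risk minimizer of $\cH$ is at most
\begin{equation}\label{eq:MP}
k\,\fm\left[B_{N_t,\epsilon^\star/8}(d)+B_{N_v,\epsilon^\star/4}(d)\right],
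\end{equation}
where $\epsilon^\star$ is the gap between the two smallest model risks. By \cite[Theorem 4.5]{MP}, the uniform deviation on $\hat\cM$ under an independent sample of size $M$, called the type I estimation error, exceeds $\epsilon$ with probability at most $B_{M,\epsilon}(d)$.

\subsection{Related work}

A union of $\fm$ classes of VC dimension $d$ has VC dimension $O(d+\ln\fm)$ by Sauer's lemma \cite{Sauer}, and at most $2d+1$ if $\fm=2$. See \cite[Chapter 6]{SSBD} for this argument and \cite[Lemma 2.9]{LZ} for a recent use. The bounds in \cite{EA,VW} concern a different operation, in which one takes unions of the concepts themselves.

The best earlier constructions that we know are covering codes \cite{CHLL}, since a Hamming ball of radius $d$ has VC dimension $d$. Random balls cover $\{-1,1\}^n$ within a factor $n$ of the counting bound, and for fixed $d$ a factor $O(d\ln d)$ suffices \cite{KSV}. With few balls, however, almost nothing is gained. By Spencer's theorem \cite{Spencer}, a cover by $\fm$ balls has radius at least $n/2-O(\sqrt\fm)$. For fixed $\fm$, the possible saving below $n/2$ was therefore known only to lie between a constant and $O(\sqrt n)$. Packing under a VC constraint is studied in \cite{HWS}.

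Some of our ingredients have precedents. Showing that a set of points is not shattered resembles coding for localized errors \cite{BGP}, where the sender knows which positions it controls. The walk in Lemma \ref{lem:walk} solves the discrete Tanaka equation (see \cite{Hajri}), and the way we compare two walks recalls arguments for Lawrence oriented matroids \cite{RA}. The sums modulo a period in Lemma \ref{lem:merge} are borrowed from hat guessing \cite{BHKL}.

\subsection{Main contributions}

We show that five maximal models save an amount of order $\sqrt n$, which is optimal (Theorem \ref{thm:five}). We show that the counting bound has the right constant as soon as $\fm$ is large, with no requirement that $\fm$ grow with $n$ (Theorem \ref{thm:sharp}). It follows that the number of models needed is bounded in terms of the Sauer density alone (Corollary \ref{cor:main}). We also find this number asymptotically when $d$ is small (Proposition \ref{prop:small}). The cases $\fm=3$ and $\fm=4$ remain open.

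\subsection{Paper structure}

Section \ref{sec:results} states the results and their consequences for the deviation bounds. Section \ref{sec:build} presents the three steps of the construction. Section \ref{sec:final} discusses limitations, and Section \ref{sec:proofs} contains the proofs. The standard facts that we use are stated in Appendix \ref{app}.

\section{The trade-off between dimension and number of models}\label{sec:results}

Let $D(n,\fm)$ be the least value of $d_{VC}(\CH)$ over all spaces $\cH$ of VC dimension $n$ and all families with at most $\fm$ maximal models. Restricting to a shattered set shows that the minimum is attained by $\cH_n=\{-1,1\}^n$, the space of all classifiers on $n$ points. This is the space in the classification experiments of \cite{MP}.

\subsection{The counting bound}

Let $\rho(n,d)=2^{-n}\sum_{i\le d}\binom ni$. By Sauer's lemma, covering $\cH_n$ takes at least $1/\rho(n,d)$ models of VC dimension at most $d$. Hoeffding's inequality gives $\rho(n,d)\le e^{-2(n/2-d)^2/n}$ for $d\le n/2$. Hence
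\begin{equation}\label{eq:count}
D(n,\fm)\ge\frac n2-\sqrt{\frac{n\ln\fm}{2}}.
\end{equation}
Two models save essentially nothing below $n/2$, as $D(n,2)=\lfloor n/2\rfloor$.

\subsection{Families that attain it}

\begin{theorem}\label{thm:five}
There is $c>0$ such that $D(n,5)\le n/2-c\sqrt n$ for all sufficiently large $n$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $\epsilon\in(0,1)$ there is $\fm_0$ such that, whenever $\fm_0\le\fm\le e^{n/\fm_0}$,
\[
D(n,\fm)\le\frac n2-(1-\epsilon)\sqrt{\frac{n\ln\fm}{2}}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
The following hold, with absolute constants in (a) and (b).
\begin{itemize}
\item[(a)] For large $n$ and $5\le\fm\le2^n$, $D(n,\fm)=n/2-\Theta(\sqrt{n\ln\fm})$.
\item[(b)] For $\fm\ge5$ and $d\ge0$, the largest VC dimension of a union of $\fm$ classes of VC dimension at most $d$ is $2d+\Theta(\sqrt{d\ln\fm}+\ln\fm)$.
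\item[(c)] For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $n$ and $d$, the space $\cH_n$ is covered by at most $C_\epsilon\,\rho(n,d)^{-1-\epsilon}$ models of VC dimension at most $d$.
\end{itemize}
\end{corollary}

For small $d$, the counting bound gives the number of models up to a factor $1+o(1)$.

\begin{proposition}\label{prop:small}
If $1\le d=o(\sqrt{n/\ln n})$, then $\cH_n$ is covered by $(1+o(1))/\rho(n,d)$ models of VC dimension at most $d$.
\end{proposition}

\begin{remark}\normalfont
Theorem \ref{thm:five} fails for the Littlestone dimension, with any fixed number of models. Suppose $\fm$ models cover $\cH_n$, and each has an online predictor that makes at most $d$ mistakes on its members. Up to sign, the vector of predictions takes $2^{\fm-1}$ values. Label the points in order, so that the first predictor is alternately wrong and right on the occurrences of each value. Every predictor then makes at least $(n-2^{\fm-1})/2$ mistakes, so $d\ge n/2-2^{\fm-2}$.
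\end{remark}

\subsection{Consequences for the deviation bounds}

By \eqref{eq:count}, no family for any space of VC dimension $n$ has $d_{VC}(\CH)\le(1/2-\eta)n$ with fewer than $e^{2\eta^2n}$ maximal models. Our results show that, for $\cH_n$, counting is essentially the only obstruction.

In particular, for $M\ge n$, the best type I bound $B_{M,\epsilon}(d)$ with five maximal models is at most $(n/(2M))^{c\sqrt n-1}$ times the best one with two. The same gain applies to both terms of \eqref{eq:MP} at a given $\epsilon^\star$, while the factor $\fm$ grows only by $5/2$. After discarding non-maximal members, our families are antichains, and so they are Learning Spaces in the sense of \cite[Section 7.1]{MP}.

Finally, the family of VC dimension two in \cite[Section 8.1]{MP} has $2^{n-1}-1$ maximal models. By Proposition \ref{prop:small}, the least possible number is $(1+o(1))2^{n+1}/n^2$.

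\section{Building families with few maximal models}\label{sec:build}

Intervals have the form $I=(a,b]\subset(0,n]$, with real endpoints and length $b-a$. Let $\cH_I=\{-1,1\}^{I\cap\mathbb Z}$, and let $\pi_J(I)$ be the partition of $I$ into $J$ intervals of equal length. For a vector $y$, write $y(B)=\sum_{i\in B\cap\mathbb Z}y_i$. Products of vectors are coordinatewise. The norm $\|\cdot\|$, distances and Lipschitz constants refer to the $\ell_1$ metric.

We encode a set of points by the sign vector $s$ that equals $1$ exactly on it. We say that $h$ \emph{follows $u$ on $s$} if $h_i=u_i$ whenever $s_i=1$. In that case $uh\ge s$, so for every interval $B$,
\begin{equation}\label{eq:pin}
\|(h-us)|_B\|=(uh)(B)-s(B).
\end{equation}

\begin{definition}
For $\tau\ge0$, a model $\cM\subset\cH_n$ is \emph{$\tau$-thin} if, for every $s$ with $s((0,n])\ge-\tau$, there is $u$ such that no $h\in\cM$ follows $u$ on $s$. Equivalently, $d_{VC}(\cM)<(n-\tau)/2$.
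\end{definition}

The first step covers the hypotheses that have a large partial sum.

\begin{lemma}\label{lem:walk}
(a) For $v\in\cH_n$, the ball $\{h:\langle v,h\rangle>\tau\}$ is $\tau$-thin.

(b) The set $\{h:h((i,n])>\tau\text{ for some }i\}$ is a union of two $\tau$-thin models.
\end{lemma}

Fix $t>0$. Call $y\in\cH_I$ \emph{flat} if $|y(B)|\le t$ for every interval $B\subset I$. Restrictions of flat vectors are flat. If $s$ and $h$ are flat and $h$ follows $u$ on $s$, then \eqref{eq:pin} gives
\begin{equation}\label{eq:pin2}
\|(h-us)|_B\|\le2t\quad\text{for every interval $B$ on which $u$ is constant.}
\end{equation}
Thus prescribing a flat hypothesis on half of the points can nearly determine it on the other half.

\begin{definition}
A set $\cA\subset\cH_I$ is \emph{$\mu$-avoidable} if, for every flat $s\in\cH_I$, there is $u\in\cH_I$ such that every flat $h$ following $u$ on $s$ satisfies $\dist(h,\cA)\ge\mu$.
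\end{definition}

Subsets of $\mu$-avoidable sets are $\mu$-avoidable. By \eqref{eq:pin2}, the choice $u\equiv1$ works whenever $\dist(s,\cA)\ge\mu+2t$.

The second step reduces the number of sets.

\begin{lemma}[Merging]\label{lem:merge}
Let $m\le b$ be positive integers, let $q=2^{18}b^3$, let $J$ be a multiple of $q^m$, and let $\mu\ge4tJ$. For each $B\in\pi_J(I)$, let $\cA_B\subset\cH_B$ be a union of $m$ sets that are $\mu$-avoidable. Then
\[
\cA=\{h\in\cH_I:\ h|_B\in\cA_B\text{ for at least $2mJ/b$ blocks $B\in\pi_J(I)$}\}
\]
is a union of two $(\mu/4)$-avoidable sets.
\end{lemma}

The third step covers the hypotheses that fluctuate less than a random one. For $I$ of length $\ell$, define the \emph{energy}
\[
E_J(y)=\Big(\frac1\ell\sum_{B\in\pi_J(I)}y(B)^2\Big)^{1/2}.
\]
When $1/\delta$ is a power of two, put $\bar R(\delta)=\delta^{-4/\delta^2}$ and $m(\delta)=2^{\bar R(\delta)+2}$. Write $\exp_3=\exp\circ\exp\circ\exp$.

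\begin{proposition}\label{prop:energy}
There is $\delta_0\in(0,1/100]$ with the following property. Let $1/\delta$ and $J$ be powers of two with $\delta\le\delta_0$ and $J\ge\exp_3(\delta^{-3})$. Let $I$ have length $\ell\ge J^2$, and let $t\le\ell^{1/2}J^{1/8}$. Then
\[
\{h\in\cH_I:E_J(h)\le1-50\delta\}
\]
is a union of $m(\delta)$ sets that are $\ell^{1/2}J^{1/4}$-avoidable.
\end{proposition}

The point is that neither $J$ nor $m(\delta)$ depends on $\ell$. At the scale of single points, every hypothesis has energy about one. Low energy at a coarse scale therefore means that energy is lost between two consecutive scales, and we show that such a loss is avoidable. Each scale needs new sets, and the number of scales is unbounded. Lemma \ref{lem:merge} replaces all the sets from finer scales by two.

\section{Final Remarks}\label{sec:final}

We have determined the order of the trade-off raised in \cite{MP} for all $\fm\ge5$, and its constant for large $\fm$. Our results concern the quantities in the deviation bounds. They do not claim a lower minimax risk for learning on $\cH$. The constant $c$ in Theorem \ref{thm:five} is extremely small, so the families are not meant for practice.

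Two questions remain. We do not know whether $n/2-D(n,\fm)$ is unbounded for $\fm=3$ or $\fm=4$. We also do not know whether Corollary \ref{cor:main}(c) holds with $\epsilon=0$.

\section{Proof of results}\label{sec:proofs}

\subsection{Results of Section \ref{sec:build}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:walk}}]
Fix $s$ with $s((0,n])\ge-\tau$.

(a) If $h$ follows $-v$ on $s$, then $-\langle v,h\rangle\ge s((0,n])\ge-\tau$.

(b) Define a walk on the half-integers by $X_0=1/2$ and $X_i=X_{i-1}+\sgn(X_{i-1})h_i$. Then $r_i=|X_i|-1/2$ satisfies $r_i=\max(r_{i-1}+h_i,0)$, so $r_n=\max_{0\le i\le n}h((i,n])$. The set in (b) is therefore the union of $\{X_n<-\tau-1/2\}$ and $\{X_n>\tau+1/2\}$.

Let $Y_i=1/2+s((0,i])$ and $u_i=\sgn(Y_{i-1})$, and let $h$ follow $u$ on $s$. We show by induction that $X_i\ge Y_i$. The difference $X_i-Y_i$ is an even integer that changes by at most $2$ per step, so only the case $X_{i-1}=Y_{i-1}$ needs checking. If $s_i=1$, both walks go up. If $s_i=-1$, then $Y$ goes down. Thus $X_n\ge1/2-\tau$, and the first model is $\tau$-thin.

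With $Y_i=1/2-s((0,i])$ and $u_i=-\sgn(Y_{i-1})$, the same argument gives $X_n\le Y_n\le1/2+\tau$. So the second model is $\tau$-thin.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:merge}}]
Write $\cA_B=\bigcup_{j=1}^m\cA_{B,j}$ with each $\cA_{B,j}$ $\mu$-avoidable, and set
\[
a_{B,j}(y)=\max\{0,\,1-\dist(y|_B,\cA_{B,j})/\mu\}.
\]
For a union $V$ of blocks, let $a_{V,j}$ be the average of $a_{B,j}$ over the blocks in $V$. These functions take values in $[0,1]$ and are $(1/\mu)$-Lipschitz.

For $0\le j\le m$, call the members of $\pi_{q^{m-j}}(I)$ \emph{nodes of height $j$}. They form a $q$-ary tree with root $I$. Put $\eta=1/(28b)$ and $L=392b$, so that $\eta L=14$ and $L^2\le q$. Let $\psi:\mathbb R\to[0,1]$ be the $1$-Lipschitz function of period $14$ that equals $0$ on $[-3,3]$ and $1$ on $[4,10]$. Set $\phi_V=0$ at height $0$. At height $j\ge1$, set
\[
\Theta_V=\sum_{W\text{ child of }V}\big(a_{W,j}+\eta\,\phi_W\big),\qquad\phi_V=\psi\circ\Theta_V.
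\]
The summands depend on disjoint sets of coordinates. By induction, each summand, $\Theta_V$ and $\phi_V$ are $(2/\mu)$-Lipschitz.

Fix a flat $s$ and let $w_j(V)=\sum_{i\le j}a_{V,i}(s)$. Call a node $V$ of height $j$ \emph{good} if $w_j(V)>j/b$. No node of height $0$ is good.

\smallskip
\emph{Claim. Let $V$ be good and $z\in\{0,1\}$. There is $u\in\cH_V$, equal to $1$ outside at most $L$ children of $V$, such that $\phi_V(h)=z$ for every flat $h\in\cH_V$ following $u$ on $s|_V$.}
\smallskip

We use induction on the height $j$. It suffices to bring $\Theta_V(h)$ within $3$ of $7z+14\mathbb Z$. The number $w_j(V)$ is the average of $w_j(W)\le m\le b$ over the children $W$. Hence more than $q/(2b^2)\ge2L$ children satisfy $w_j(W)>(j-1/2)/b$. Each of these either has $a_{W,j}(s)>1/(2b)$ or is good. So one of the following cases occurs.

\emph{Case 1: there are children $W_1,\dots,W_{28b}$ with $a_{W_i,j}(s)>1/(2b)$.} The numbers
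\[
\theta_k=\Theta_V(s)-\sum_{i\le k}a_{W_i,j}(s),\qquad0\le k\le28b,
\]
decrease in steps of at most $1$, and by more than $14$ in total. Choose $k$ with $\theta_k$ within $1$ of $7z+14\mathbb Z$. On each block $B$ of $W_1,\dots,W_k$, let $u$ be a pattern that avoids $\cA_{B,j}$. Let $u=1$ elsewhere.

Then $a_{W_i,j}(h)=0$ for $i\le k$. Passing from $s$ to $h$ changes $\sum_{i\le k}\eta\phi_{W_i}$ by at most $\eta k\le1$. On the other children, $h$ is within total distance $2tJ$ of $s$ by \eqref{eq:pin2}, so their summands change by at most $4tJ/\mu\le1$ in total. Thus $|\Theta_V(h)-\theta_k|\le2$.

\emph{Case 2: there are good children $W_1,\dots,W_L$.} Since $\eta L=14$, one of the numbers
\[
\theta_k=\Theta_V(s)-\eta\sum_{i\le L}\phi_{W_i}(s)+\eta k,\qquad0\le k\le L,
\]
is within $1$ of $7z+14\mathbb Z$. By induction, choose $u$ on $W_i$ so that $\phi_{W_i}(h)=1$ for $i\le k$ and $\phi_{W_i}(h)=0$ for $k<i\le L$. Let $u=1$ elsewhere.

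In each $W_i$, the blocks on which $u\not\equiv1$ form a fraction at most $L/q$. They change $\sum_ia_{W_i,j}$ by at most $L^2/q\le1$. The blocks on which $u\equiv1$ contribute a further error of at most $4tJ/\mu\le1$, as before. Again $|\Theta_V(h)-\theta_k|\le2$, and the claim follows.

\smallskip
Now $\cA$ is the union of the two sets $\cA^z=\{h\in\cA:|\phi_I(h)-z|\ge1/2\}$. If $I$ is good, the claim gives a pattern forcing $\phi_I(h)=z$, and then $\dist(h,\cA^z)\ge\mu/4$. If $I$ is not good, the function $\sum_ja_{I,j}$ is at most $m/b$ at $s$ and at least $2m/b$ on $\cA$. It is $m/(J\mu)$-Lipschitz, so $\dist(s,\cA)\ge J\mu/b\ge\mu/4+2t$, and $u\equiv1$ works.
\end{proof}

We need two lemmas for Proposition \ref{prop:energy}. Both involve the same constant $\gamma=\sqrt{2/\pi}$. This is why passing from one scale to the next loses only $O(\delta)$ in energy.

Let $I$ have length $\ell$, and let $\bar R(\delta)$ divide $J$. We call the members of $\pi_J(I)$ \emph{blocks}. The numbers $R=\delta^{-4i}$, $1\le i\le\delta^{-2}$, are the \emph{periods}. Given a period $R$, put $K=J/R$, call the members of $\pi_K(I)$ \emph{groups}, and define
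\[
T_R(y)=\frac1{\sqrt{\ell K}}\sum_{G\in\pi_K(I)}|y(G)|.
\]
A pair $(R,v)$ is \emph{admissible} if $v\in\cH_I$ is constant on blocks and its values repeat every $R$ blocks. There are at most $2^{\bar R(\delta)+1}$ admissible pairs.

\begin{lemma}\label{lem:pattern}
If $E_J(h)\le1$, then $T_R(vh)\le\gamma E_J(h)+5\delta$ for some admissible pair $(R,v)$.
\end{lemma}

\begin{proof}
Let $z_B=h(B)\sqrt{J/\ell}$, so that $J^{-1}\sum_Bz_B^2=E_J(h)^2\le1$. The $\delta^{-2}$ intervals $(\delta\sqrt R,\sqrt R/\delta]$, one for each period, are disjoint. So for some period $R$, the blocks with $|z_B|$ in this interval contribute at most $\delta^2$ to $J^{-1}\sum_Bz_B^2$. Call these blocks medium, those with smaller $|z_B|$ small, and the rest large. We have
\[
T_R(vh)=\frac1K\sum_G\Big|\sum_{B\subset G}\frac{v_Bz_B}{\sqrt R}\Big|.
\]
Choose the $R$ signs of $v$ independently and uniformly, and split each inner sum by the three kinds of block. By \eqref{eq:clt} and Jensen's inequality, the small blocks contribute at most $\gamma E_J(h)+3\delta$ to the expectation. By the Cauchy--Schwarz inequality, the medium blocks contribute at most $\delta$. The large blocks contribute at most $(\sqrt R/J)\sum_{\text{large}}|z_B|\le(\delta/J)\sum_Bz_B^2\le\delta$.
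\end{proof}

Suppose now that each block is partitioned into \emph{cells}, with $\nu$ cells in total, and fix $\sigma\in(0,1]$. A block $B$ is \emph{rich} for $y$ if its cells satisfy $\sum_{C\subset B}y(C)^2\ge\sigma^2\ell/J$. The vector $y$ is \emph{rich} if at least $(1-\delta)J$ blocks are rich for it. Let $A=31/\delta$, and let $[x]$ denote the point of $[-A,A]$ nearest to $x$.

\begin{lemma}\label{lem:test}
For each period $R$ there is a set $\mathcal G\subset\cH_I$ with $\ln|\mathcal G|=O(\ln(\nu/\delta))$ such that the function
\[
\Psi_R(y)=\max_{g\in\mathcal G}\frac1K\sum_{G\in\pi_K(I)}\Big[(gy)(G)\sqrt{K/\ell}\Big]
\]
has the following property. For every rich $y$ there is $w\in\cH_I$, constant on groups, with $\Psi_R(wy)\ge\gamma\sigma-6\delta$.
\end{lemma}

\begin{proof}
Let $g$ take independent uniform signs on the cells. Put $Y_G=(gy)(G)\sqrt{K/\ell}$, and let $p_G$ be the fraction of blocks of $G$ that are rich for $y$. We first show that
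\begin{equation}\label{eq:YG}
\mathbb E\min(|Y_G|,A)\ge\gamma\sigma p_G-4\delta.
\end{equation}
If $\mathbb EY_G^2\ge121$, the left side exceeds $1$ by \eqref{eq:pz}. Otherwise,
\[
\mathbb E|Y_G|-\mathbb E\min(|Y_G|,A)\le\mathbb EY_G^2/(4A)\le\delta.
\]
Shrink the coefficients of $Y_G$ so that their squares sum to exactly $\sigma^2/R$ in each rich block and to zero elsewhere. The new sum has variance $\sigma^2p_G$, and its coefficients are at most $R^{-1/2}\le\delta$ in absolute value. By \eqref{eq:contr} and \eqref{eq:clt}, $\mathbb E|Y_G|\ge\gamma\sigma\sqrt{p_G}-3\delta$. This proves \eqref{eq:YG}.

Next,
\[
\mathbb E\min(|Y_G|,A)=\int_0^A\big(\mathbb P(Y_G>x)+\mathbb P(Y_G<-x)\big)\,dx,
\]
and these events are half-spaces in the $\nu$ signs of $g$. By Appendix \ref{app}, there is a multiset $\mathcal G$ of the stated size that approximates the probability of every half-space within $\delta/(2A)$. It does not depend on $y$. Average \eqref{eq:YG} over the groups. For rich $y$, we obtain some $g\in\mathcal G$ with
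\[
\frac1K\sum_G\min(|Y_G|,A)\ge\gamma\sigma(1-\delta)-5\delta\ge\gamma\sigma-6\delta.
\]
On each group $G$, let $w$ be the sign of $Y_G$, chosen arbitrarily if $Y_G=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:energy}}]
We use induction on $\lfloor\ell\rfloor$, for all $\delta$ and $J$ at once. Set
\begin{gather*}
\mu=\ell^{1/2}J^{1/4},\qquad\sigma=1-25\delta,\qquad\ell'=\ell/J,\qquad J'=2^{\lceil J^{1/16}\rceil},\\
m'=m(\delta/2),\qquad b=2m'/\delta,\qquad q=2^{18}b^3.
\end{gather*}
Both $\ln\bar R(\delta)$ and $\ln\ln\ln(q^{m'})$ are $O(\delta^{-2}\ln(1/\delta))$. Hence, if the absolute constant $\delta_0$ is small enough, $J\ge\exp_3(\delta^{-3})$ implies
\begin{equation}\label{eq:sizes}
1/\delta\le\bar R(\delta)\le\ln J,\qquad q^{m'}\le J,\qquad J'\ge\max\{J^8,\exp_3(8\delta^{-3})\}.
\end{equation}
Since $\bar R(\delta)$ and $q^{m'}$ are powers of two, they divide $J$.

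\emph{Step 1: hypotheses that are not rich.} Suppose first that $\ell'<J'^2$, and take single points as cells. Each block has at least $\ell'-1\ge\sigma^2\ell'$ points, because $\ell'\ge J$. So every hypothesis is rich. This case needs no induction hypothesis.

Suppose instead that $\ell'\ge J'^2$, and take $\pi_{J'}(B)$ as the cells of $B$. If $B$ is not rich for $h$, then $E_{J'}(h|_B)<\sigma=1-50(\delta/2)$. By \eqref{eq:sizes} we have $t\le\ell'^{1/2}J'^{1/8}$, and the induction hypothesis applies on $B$ with parameters $\delta/2$ and $J'$. It covers these restrictions $h|_B$ by $m'$ sets that are $\mu'$-avoidable, where
\[
\mu'=\ell'^{1/2}J'^{1/4}\ge\ell^{1/2}J^{3/2}\ge\max\{4tJ,4\mu\}.
\]
Since $2m'/b=\delta$, Lemma \ref{lem:merge} covers the hypotheses that are not rich by two $\mu$-avoidable sets.

In both cases $\nu\le J(J'^2+1)$, so Lemma \ref{lem:test} holds with $\ln|\mathcal G|=O(J^{1/16})$. The functions $\Psi_R$ and $T_R$ are $(\ell K)^{-1/2}$-Lipschitz. By \eqref{eq:sizes}, for small $\delta_0$,
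\begin{equation}\label{eq:room}
\delta\sqrt{\ell K}\ge\ell^{1/2}J^{1/2}(\ln J)^{-3/2}\ge4\mu\ge4t.
\end{equation}

\emph{Step 2: for each period $R$, the set $\mathcal U_R=\{h:\Psi_R(h)>3\delta\}$ is $\mu$-avoidable.} Fix a flat $s$. Let $K'$ be the power of two in $[J^{1/8},2J^{1/8})$, which divides $K$. Let $u$ take independent uniform signs on the members of $\pi_{K'}(I)$. For each $g\in\mathcal G$, the average appearing in $\Psi_R(us)$ is a sum of $K'$ independent symmetric terms bounded by $A/K'$. By Hoeffding's inequality, for small $\delta_0$,
\[
\mathbb P(\Psi_R(us)>\delta)\le|\mathcal G|\exp\big(-\delta^2K'/(2A^2)\big)<1.
\]
Fix $u$ with $\Psi_R(us)\le\delta$. If $h$ is flat and follows $u$ on $s$, then $\|h-us\|\le2tK'\le4\mu$ by \eqref{eq:pin2}. By \eqref{eq:room}, $\Psi_R(h)\le2\delta$, and so $\dist(h,\mathcal U_R)\ge\delta\sqrt{\ell K}\ge\mu$.

\emph{Step 3: for each admissible pair $(R,v)$, the set
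\[
\mathcal L_{R,v}=\{h\text{ rich}:\ \Psi_R(h)\le3\delta,\ T_R(vh)\le\gamma\sigma-13\delta\}
\]
is $\mu$-avoidable.} Fix a flat $s$. We may assume that $\|s-y\|<\mu+2t$ for some $y\in\mathcal L_{R,v}$, since otherwise $u\equiv1$ works. The vector $vy$ is rich, because $v$ is constant on blocks. Apply Lemma \ref{lem:test} to $vy$ and put $u=wv$. By \eqref{eq:room}, $\Psi_R(us)\ge\gamma\sigma-7\delta$.

Let $h$ follow $u$ on $s$. Since $w$ is constant on groups, \eqref{eq:pin} gives
\[
\|h-us\|=(wvh)(I)-s(I)\le\sqrt{\ell K}\,T_R(vh)+t.
\]
Hence $\Psi_R(h)+T_R(vh)\ge\gamma\sigma-8\delta$. The left side is a $2(\ell K)^{-1/2}$-Lipschitz function of $h$ that is at most $\gamma\sigma-10\delta$ on $\mathcal L_{R,v}$. So $\dist(h,\mathcal L_{R,v})\ge\delta\sqrt{\ell K}\ge\mu$.

\emph{Step 4: the cover.} Let $h$ be rich with $E_J(h)\le1-50\delta=\sigma-25\delta$. As $25\gamma>18$, Lemma \ref{lem:pattern} gives an admissible pair with $T_R(vh)\le\gamma\sigma-13\delta$. Thus $h\in\mathcal U_R\cup\mathcal L_{R,v}$. In total we have used at most $2+\delta^{-2}+2^{\bar R(\delta)+1}\le m(\delta)$ sets.
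\end{proof}

\subsection{Results of Section \ref{sec:results}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:five}}]
Fix constants $\delta$ and $J$ allowed by Proposition \ref{prop:energy}. Let $m=m(\delta)$, $b=2m$ and $P=(2^{18}b^3)^m$. For $n\ge6PJ^2$, set
\[
\ell=\frac n{6P},\qquad t=\frac{\sqrt\ell}{4PJ},\qquad\tau=\frac t7,\qquad\mu=\ell^{1/2}J^{1/4}.
\]
Since $\tau$ is a constant multiple of $\sqrt n$, it suffices to cover $\cH_n$ by five $\tau$-thin models.

Cut $(0,n]$ into six equal intervals $I_1,\dots,I_6$, from left to right. A flat vector on an interval of length $\ell$ has $E_J\le t\sqrt{J/\ell}\le1/2\le1-50\delta$. Apply Proposition \ref{prop:energy} on each member of $\pi_P(I_k)$, and then Lemma \ref{lem:merge} on $I_k$. This covers the flat vectors of $\cH_{I_k}$ by two $(\mu/4)$-avoidable sets $\cA_k$ and $\cA_k'$. Define
\[
f_k(y)=\min\{1,\,4\dist(y|_{I_k},\cA_k)/\mu\},\qquad F=f_1+\dots+f_6.
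\]
For flat $s$ and $h$, a pattern on $I_k$ that avoids $\cA_k$ forces $f_k(h)=1$. A pattern that avoids $\cA_k'$ forces $h|_{I_k}\in\cA_k$, and so $f_k(h)=0$.

Let $\mathcal R$ be the set of $h$ with $h((0,n])\ge-\tau$ and $h((i,n])\le\tau$ for all $0\le i\le n$. By Lemma \ref{lem:walk}, its complement is a union of three $\tau$-thin models. Define
\begin{align*}
\cM_1={}&\{h\in\mathcal R:h((0,i])>5\tau\text{ for some }i\ge n/2\}\\
&\cup\{h\in\mathcal R\text{ flat}:F(h)\in[0,2)+4\mathbb Z\},\\
\cM_2={}&\{h\in\mathcal R:h((0,i])>5\tau\text{ for some }i\le n/2\}\\
&\cup\{h\in\mathcal R\text{ flat}:F(h)\in[2,4)+4\mathbb Z\}.
\end{align*}
Every $h\in\mathcal R$ has $h((0,i])\ge-2\tau$ for all $i$. If these sums are also at most $5\tau$, then $h$ is flat. Hence $\mathcal R=\cM_1\cup\cM_2$, and it remains to show that both models are $\tau$-thin.

Fix $s$ with $s((0,n])\ge-\tau$. We are done if no member of $\mathcal R$ follows $1$ on $s$, or if none follows $-1$. Otherwise $\mathcal R$ contains some $h'\ge s$ and some $h''\le-s$. The first gives $s((i,n])\le\tau$, and so $s((0,i])\ge-2\tau$. The second gives $s((0,i])\le2\tau$. Thus $|s(B)|\le4\tau$ for all intervals $B$, and $s$ is flat.

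For $\cM_1$, let $u=1$ on $(n/2,n]$. Choose $k\in\{0,1,2,3\}$ such that $k+(f_4+f_5+f_6)(s)$ is within $1/2$ of $3+4\mathbb Z$. On $I_1,I_2,I_3$, choose $u$ so that $(f_1+f_2+f_3)(h)=k$ for all flat $h$ following it. Let $h\in\mathcal R$ follow $u$ on $s$. For $i\ge n/2$,
\[
h((0,i])=h((0,n])-h((i,n])\le\tau-s((i,n])\le5\tau.
\]
If $h$ is flat, then by \eqref{eq:pin2} the values of $f_4+f_5+f_6$ at $h$ and $s$ differ by at most $8t/\mu<1/2$. So $F(h)\in(2,4)+4\mathbb Z$. Hence $h\notin\cM_1$.

For $\cM_2$, let $u=-1$ on $(0,n/2]$. This forces $h((0,i])\le-s((0,i])\le2\tau$ for $i\le n/2$. Choose $k\in\{0,1,2,3\}$ such that $k+(f_1+f_2+f_3)(-s)$ is within $1/2$ of $1+4\mathbb Z$. On $I_4,I_5,I_6$, choose $u$ to force $(f_4+f_5+f_6)(h)=k$ for flat $h$. As before, every flat $h$ following $u$ on $s$ has $F(h)\in(0,2)+4\mathbb Z$. Hence no member of $\cM_2$ follows $u$ on $s$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
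Fix $\delta\le\min\{\delta_0,\epsilon/51\}$ with $1/\delta$ a power of two. Put
\[
\lambda=\ln\fm,\qquad\sigma=1-50\delta,\qquad\tau=(1-\delta)\sigma\sqrt{2n\lambda},\qquad P=\lceil\lambda^2\rceil,
\]
and let $J$ be the power of two in $[\lambda^{16},2\lambda^{16})$. It suffices to cover $\cH_n$ by $\fm$ models that are $\tau$-thin. Throughout, $\fm_0$ is large in terms of $\delta$.

Suppose first that $n\ge PJ^2$, and let $t=4\tau$. Let $\mathcal F$ be the set of $h$ with $|h((i,n])|\le\tau$ for all $i$. By Lemma \ref{lem:walk}(b), applied to $h$ and to $-h$, its complement is a union of four $\tau$-thin models. Members of $\mathcal F$ have interval sums at most $2\tau$ in absolute value, so they are flat. If $s((0,n])\ge-\tau$ and some $h\in\mathcal F$ follows $1$ on $s$, then $\|h-s\|\le2\tau$ by \eqref{eq:pin}, so $s$ is flat too. Consequently, $\{h\in\mathcal F:h|_I\in\cA\}$ is $\tau$-thin whenever $\cA\subset\cH_I$ is $\mu$-avoidable for some $\mu>0$.

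Proposition \ref{prop:energy} applies to each $I\in\pi_P((0,n])$, since $(n/P)^{1/2}J^{1/8}\ge\lambda\sqrt n/2\ge t$. Thus $4+Pm(\delta)\le\fm/2$ thin models cover all hypotheses, except possibly those with $E_J(h|_I)>\sigma$ for every such $I$.

Fix one of the remaining $h$. Let $v$ take independent uniform signs on the $PJ$ blocks. Shrink the coefficients of $\langle v,h\rangle$ so that their squares sum to $\sigma^2n/P$ in each $I$. The new sum has variance $\sigma^2n$, and its coefficients are at most $\sigma\sqrt{n/P}$ in absolute value. Since $\lambda$ is large and $\lambda/P$ is small, \eqref{eq:contr} and \eqref{eq:kolm} give
\begin{equation}\label{eq:tail}
\mathbb P(\langle v,h\rangle>\tau)\ge\tfrac12e^{-(1+\delta)(1-\delta)^2\lambda}\ge\tfrac12\fm^{\delta-1}.
\end{equation}
These events are half-spaces in dimension $PJ=O(\lambda^{18})$. By Appendix \ref{app}, some set of at most $\lambda^{O(1)}\fm^{1-\delta}\le\fm/2$ vectors $v$ meets all of them. The corresponding balls are $\tau$-thin by Lemma \ref{lem:walk}(a), and they cover the remaining hypotheses.

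Suppose now that $n<PJ^2=O(\lambda^{34})$. Let $v$ be uniform on $\cH_n$, and shrink every coefficient of $\langle v,h\rangle$ by the factor $\sigma$. Since $\lambda/n\le1/\fm_0$ is small, \eqref{eq:tail} holds for every $h$. The same argument, in dimension $n$, covers $\cH_n$ by balls.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:main}}]
(a) One direction is \eqref{eq:count}. For the other, use Theorem \ref{thm:sharp} with $\epsilon=1/2$ when $\fm_0\le\fm\le e^{n/\fm_0}$. Since $D$ is nonincreasing in $\fm$, Theorem \ref{thm:five} handles $5\le\fm<\fm_0$, and the value $\lfloor e^{n/\fm_0}\rfloor$ handles larger $\fm\le2^n$.

(b) If the union shatters $n$ points, then \eqref{eq:count} gives $n-2d\le\sqrt{2n\ln\fm}$. Hence $n-2d\le2\sqrt{d\ln\fm}+2\ln\fm$. Conversely, if $d$ is large and $d\ge\log_2\fm$, apply (a) with $n=2d+\lfloor c'\sqrt{d\ln\fm}\rfloor$ for a small constant $c'$. In the remaining cases $\sqrt{d\ln\fm}=O(\ln\fm)$. There we cover $\cH_{2d+1}$ by two balls of radius $d$, and combine each with every fixed labeling of $\lfloor\log_2\fm\rfloor-1$ further points.

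(c) If $d\ge n/2$, two balls suffice. Otherwise write $\rho=\rho(n,d)$. Choose $\epsilon'$ with $(1-\epsilon')^{-2}=1+\epsilon$, take the corresponding $\fm_0$ from Theorem \ref{thm:sharp}, and let $\fm=\lceil\fm_0\rho^{-1-\epsilon}\rceil$. If $\ln\fm\le n/\fm_0$, then that theorem and $\rho\le e^{-2(n/2-d)^2/n}$ give $D(n,\fm)\le d$. If not, then $n=O_\epsilon(\ln(2/\rho))$. In this case $\lceil n/\rho\rceil$ random balls of radius $d$ suffice, since they fail to cover $\cH_n$ with probability at most $2^ne^{-n}<1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:small}}]
Fix $\eta\in(0,1)$. Let $r$ be the least power of two with $r\ge8\eta^{-2}d\ln n$, and write $\cH_n=\cH_a\times\cH_{r-1}$. The Hamming code partitions $\cH_{r-1}$ into $2^{r-1}/r$ Hamming balls of radius one, each with $r$ elements \cite{CHLL}.

Let $Z$ be one of these balls, and let $g$ be any map from the Hamming sphere of radius $d$ around some $v\in\cH_a$ into $Z$. We check that the graph of $g$ has VC dimension at most $d$. Take $d+1$ points. If none is among the last $r-1$, the labeling opposite to $v$ is missing. If two or more are, the labeling opposite to the center of $Z$ is missing. If exactly one is, then labeling the other $d$ points opposite to $v$ determines the argument of $g$, and hence the last label.

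Since $dr=o(n)$, the size of a sphere is $S=\binom ad=(1-o(1))2^n\rho(n,d)$. Select each $v\in\cH_a$ independently with probability $(1+\eta)r/S$. By the Chernoff bound, a given $y\in\cH_a$ lies on fewer than $r$ selected spheres with probability at most $e^{-\eta^2r/4}\le n^{-2d}$.

Take one graph for each selected $v$ and each $Z$. Whenever $y$ lies on at least $r$ selected spheres, choose the values $g(y)$ so that they exhaust $Z$. Cover the remaining hypotheses by singletons. The expected number of models is at most
\[
(1+\eta)2^n/S+2^nn^{-2d}=(1+\eta+o(1))/\rho(n,d).
\]
Since $\eta$ is arbitrary, the result follows.
\end{proof}

\appendix

\section{Random signs and sampling}\label{app}

Let $\xi_i$ be independent uniform signs, and let $Y=\sum_ia_i\xi_i$ be a finite sum with real coefficients. The $L^1$ Berry--Esseen bound \cite[Theorem 3.1]{CGS} gives
\begin{equation}\label{eq:clt}
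\Big|\,\mathbb E|Y|-\sqrt{2/\pi}\,\|a\|_2\Big|\le3\|a\|_\infty.
\end{equation}
Since $\mathbb EY^4\le3\|a\|_2^4$, the Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\mathbb P(|Y|\ge\|a\|_2/2)\ge3/16.
\end{equation}
Let $Y'=\sum_ia_i'\xi_i$ with $|a_i'|\le|a_i|$. The contraction principle \cite[Theorem 4.4]{LT} and symmetry give, for $x>0$,
\begin{equation}\label{eq:contr}
\mathbb E|Y'|\le\mathbb E|Y|,\qquad\mathbb P(Y'>x)\le2\,\mathbb P(Y>x).
\end{equation}
Kolmogorov's lower bound \cite[Lemma 8.1]{LT} states that for every $\delta>0$ there is $C$ such that
\begin{equation}\label{eq:kolm}
\mathbb P(Y>x)\ge\exp\Big(-\frac{(1+\delta)x^2}{2\|a\|_2^2}\Big)\quad\text{if }\ C\|a\|_2\le x\le\frac{\|a\|_2^2}{C\|a\|_\infty}.
\end{equation}

Finally, consider a finitely supported probability measure on $\mathbb R^\nu$, and let $\eta\in(0,1/2)$. There is a multiset of $O(\nu\eta^{-2}\ln(\nu/\eta))$ points of the support in which the frequency of every open half-space is within $\eta$ of its measure \cite{VC}. There is also a set of $O(\nu\eta^{-1}\ln(\nu/\eta))$ points of the support that meets every open half-space of measure at least $\eta$ \cite{HW}.

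\end{document}
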